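# How Many Simulations Does Monte Carlo Value Iteration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo Value Iteration (MCVI) computes a policy for a continuous-state POMDP from a simulator and $K$ sampled beliefs. Its guarantee costs a number of simulator calls that grows as $H^7$, where $H=1/(1-\gamma)$. This paper shows that the optimal exponent is five. Suppose that the sampled beliefs include those visited by an optimal policy, the number of observations is fixed and at least four, and $C\log H\le K\le 2^{H/2}$. Then $\tilde\Theta(|A|K^2H^5/\epsilon^2)$ calls are necessary and sufficient for expected loss $\epsilon\le cH$. For $K\ge CH$, the lower bound holds even if every reachable belief has been sampled. We also consider beliefs that cover the reachable space only to distance $\delta$. With $N$ calls, for $N$ between a polynomial threshold and $2^{H-2}$ and fixed action and observation sets, the best possible loss is $\Theta(\min\{H,\delta H^2/\log N\})$.

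## 1 Introduction

A robot that plans under uncertainty often has a good simulator, but no explicit model small enough to compute with. The number of simulated steps then determines the cost of planning.

The MCVI algorithm of Bai, Hsu, Lee, and Ngo [5] is designed for this situation. It solves a partially observable Markov decision process (POMDP) by simulating a policy graph from sampled beliefs. Its error bound is independent of the size of the state space. The bound has a sampling term, which decreases with more simulation, and a coverage term of order $\delta H^2$, which does not. Here $\delta$ is the covering radius of the sampled beliefs and $H$ is the effective horizon. Its authors report that Monte Carlo backups take about 99% of the running time, and they suggest adaptive sample sizes and sharing simulations among similar states. Our goal is to determine how much these ideas, or any others, can gain in the worst case.

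With $K$ beliefs, action set $A$, and a fixed number of observations, the analysis of MCVI calls for $\tilde O(|A|K^2H^7/\epsilon^2)$ simulator steps to make the sampling error $\epsilon$. A fully observable process with $K$ states needs only $\tilde\Theta(|A|K H^3/\epsilon^2)$ [2, 13]. A POMDP with $K$ reachable beliefs is a Markov decision process (MDP) on those beliefs, so one might expect a cubic dependence on $H$ here too.

Our main result rules this out. For $K$ between $CH$ and $2^{H/2}$, we construct POMDPs with four observations and at most $K$ reachable beliefs on which every planner needs $\tilde\Omega(|A|K^2H^5/\epsilon^2)$ steps. The planner may sample from all these beliefs, inspect and reuse states, and evaluate observation likelihoods. A modification of the MCVI backup attains the bound up to logarithmic factors. Thus not knowing which sampled belief an update leads to costs a factor of about $KH^2$. We also show that a sufficiently large polynomial budget $N$ reduces the coverage term by a factor of order $\log N$, and that no planner does better.

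Section 2 gives the model and earlier work. Section 3 proves the upper bound, and Section 4 proves the two lower bounds. Section 5 closes with the remaining questions.

## 2 Background

### 2.1 Preliminaries on Planning with a Simulator

A POMDP has a state space $S$ and finite action and observation sets $A$ and $O$, each of size at least two. Action $a$ in state $s$ earns reward $R(s,a)\in[0,1]$. It leads to a state $s'\sim T(s,a,\cdot)$ and an observation $o\sim Z(s',a,\cdot)$. The discount factor is $\gamma=1-1/H$ with $H\ge2$, so $\gamma^H\ge1/4$.

A *belief* is a distribution over $S$, updated by Bayes' rule. We write $\langle\alpha,b\rangle=\int\alpha\,db$. A *policy* chooses actions, possibly at random, from past actions and observations. Its expected discounted reward from $b$ is $V_\pi(b)$, and the optimal value is $V^*(b)$.

An *instance* is a POMDP together with a list $B=(b_1,\dots,b_K)$ of beliefs, possibly with repetitions. The initial belief is $b_1$. A *planner* knows $S,A,O,\gamma,K$ and makes at most $N$ adaptive calls of the following kinds:

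- SAMPLE$(k)$ returns a state drawn from $b_k$.
- STEP$(s,a)$, for any $s\in S$, returns $R(s,a)$ and a fresh draw of $(s',o)$.
- LIKELIHOOD$(s,a)$ returns $Z(s,a,\cdot)$.

It then outputs a policy $\pi$, whose *loss* is $V^*(b_1)-V_\pi(b_1)$. Computation is unrestricted. The MCVI backup uses the first two kinds of call, and particle filtering also uses the third.

We distinguish two conditions on $B$:

- $B$ is a *$\delta$-cover* if every belief reachable from a member of $B$ is within $L_1$ distance $\delta$ of $B$. A $0$-cover is called *closed*.
- $B$ is an *optimal-path $\delta$-cover* if this holds for the beliefs reached from $b_1$ under some optimal policy that maps beliefs to actions.

The first condition implies the second. The bound in [5] is stated for a cover of the entire belief space. When $S$ is uncountable, every finite set has covering radius 2 in that sense, so we work with reachable beliefs, as the implementation in [5] does.

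Throughout, $c$ and $C$ denote positive constants, and $\log$ has base two. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

### 2.2 Related Work

Error terms of order $\delta H^2$ go back to point-based value iteration [16]. Hsu, Lee, and Rong [8] relate planning in explicit models to covering numbers. They also introduce covers of the optimally reachable beliefs.

MCVI [5] replaces the explicit model by simulation. On a closed set, its analysis prescribes $\tilde O(H)$ sweeps of $K$ backups. Each backup runs $\tilde O(|O|H^4/\epsilon^2)$ simulations of length $\tilde O(H)$ for every action and each of $\tilde O(KH)$ graph nodes. This gives the exponent seven. Keeping only the newest layer of nodes, as in policy search by dynamic programming [3], saves one factor of $H$. Later versions of MCVI handle macro-actions [14] and continuous observations [4]. We know of no published lower bound for this setting beyond the cubic one inherited from MDPs [2].

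Kim and Kurniawati [10] average sampling errors over iterations on a belief cover. Their analyzed scheme uses the map from an updated belief to its nearest neighbor in the cover. A simulator does not provide this map, and the MCVI backup does not use it.

Lower bounds for policy learning with reset distributions appear in [11, 12]. They assume bounded density ratios and are superpolynomial in the horizon. They do not apply under our covering conditions, where polynomially many calls suffice.

We borrow several techniques. The upper bound combines one online learner per state [6], the Exp4 estimator [1], and the performance difference identity [9]. Optimizing several steps at a time to slow error accumulation is also used in [12]. The main lower bound stores future randomness in the state, as PEGASUS does [15], and hides states by random relabeling, as in [11, 12]. Its first disclosure rule is adapted from density restoration in communication complexity [7]. The new ingredients are a construction that spreads the evidence of each mistake over $H$ steps, and a proof that reusing states cannot substantially amplify this evidence.

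## 3 An Upper Bound

### 3.1 Randomized Policy Graphs

Fix a depth $m\ge1$. A *plan* $e$ assigns an action to each observation sequence of length less than $m$, and a node in $\{1,\dots,K\}$ to each sequence of length $m$. The set $E$ of plans satisfies
$$\ln|E|\le\Gamma:=|O|^m\ln(|A|K).$$

A *randomized policy graph* has a distribution $P_k$ over plans at each node $k$. On entering $k$, the controller draws a fresh plan from $P_k$, follows it for $m$ steps, and enters the node that the plan names. Execution starts at node 1. For $m=1$, a plan is an action with one outgoing edge per observation, which is the object selected by an MCVI backup.

The *trace* of a simulation is $z=(a_1,o_1,\dots,a_m,o_m,v)$, where $v$ is the node entered after the first $m$ steps. We write $e\sim z$ if $e$ makes the choices in $z$ when given its observations.

### 3.2 Incremental Backup

Algorithm 1 keeps one node per belief. Each backup uses a single simulation.

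---

**Algorithm 1** Incremental backup with depth $m$, $M$ sweeps, and simulation length $\Lambda\ge m$.

1. Let every $P_k^1$ be uniform on $E$. Set $\lambda=\sqrt{2\Gamma/(MK|A|^m)}$.
2. For $i=1,\dots,M$ and each node $k$:
   - Sample a state from $b_k$. Simulate the graph $P^i$ from node $k$ for $\Lambda$ steps.
   - Let $z$ be the trace, and set $Y=1-H^{-1}\sum_{t<\Lambda}\gamma^tR(s_t,a_t)$.
   - Set $w(z)=\sum_{e\sim z}P_k^i(e)$ and $\hat Y(e)=Y\mathbf 1[e\sim z]/w(z)$.
   - Set $P_k^{i+1}(e)\propto P_k^i(e)\exp(-\lambda\hat Y(e))$.
3. Return $P^i$ for a uniformly random $i\in\{1,\dots,M\}$.

---

For $m=1$, the weight of a plan is a product of one factor per observation. A table of $|A||O|K$ numbers per node therefore implements the algorithm.

**Theorem 1.** *If $B$ is an optimal-path $\delta$-cover, Algorithm 1 makes $KM(\Lambda+1)$ calls and has expected loss at most*
$$\frac{H}{1-\gamma^m}\left(\sqrt{\frac{2K(|A||O|)^m\ln(|A|K)}{M}}+\delta+\gamma^\Lambda\right).$$

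*Proof.* First, we analyze one node $k$. Let $p(z)$ be the probability of the observations in $z$ when its actions are applied from $b_k$. Then $\sum_zp(z)=K|A|^m$.

Condition on the sweeps before $i$. The trace equals $z$ with probability $p(z)w(z)$. Given the trace, the law of $Y$ does not depend on the plan that produced it. Hence
$$\mathrm E\,\hat Y(e)=\sum_{z:\,e\sim z}p(z)\,\mathrm E(Y\mid z),\qquad 
\mathrm E\sum_eP_k^i(e)\hat Y(e)^2\le \mathrm E\frac1{w(z)}=K|A|^m. \tag{1}$$
The first expression is the mean of $Y$ when the first plan is forced to be $e$.

Let $\hat Y_i$ be the estimate in sweep $i$. Apply $\exp(-x)\le1-x+x^2/2$, valid for $x\ge0$, to the total weight in each update. This gives the usual exponential weights inequality: for every $e$,
$$\sum_i\Big(\sum_{e'}P_k^i(e')\hat Y_i(e')-\hat Y_i(e)\Big)\le\frac\Gamma\lambda+\frac\lambda2\sum_i\sum_{e'}P_k^i(e')\hat Y_i(e')^2. \tag{2}$$

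Let $\alpha_k^i(s)$ be the value of running $P^i$ from node $k$ and state $s$. Let $\alpha_e^i(s)$ be the value of following $e$ and then $P^i$. Write $\bar\alpha_k$ and $\bar\alpha_e$ for their expectations, averaged over $i$. Truncation lowers a value by between $0$ and $H\gamma^\Lambda$. So (1) and (2) imply, for all $k$ and $e$,
$$\langle\bar\alpha_e-\bar\alpha_k,b_k\rangle\le H\Big(\sqrt{2\Gamma K|A|^m/M}+\gamma^\Lambda\Big). \tag{3}$$

Next, run the optimal policy in the covering condition. Let $\beta_j$ be its belief at time $jm$. Let $k_j$ index a nearest member of $B$, with $k_0=1$. Let $e_j$ be the plan that follows this policy from $\beta_j$ for $m$ steps and then names $k_{j+1}$. By definition,
$$\mathrm E\langle\bar\alpha_{e_j},\beta_j\rangle=\mathrm E\Big(\sum_{t<m}\gamma^tR(s_{jm+t},a_{jm+t})+\gamma^m\langle\bar\alpha_{k_{j+1}},\beta_{j+1}\rangle\Big).$$
Multiplying by $\gamma^{jm}$ and summing gives
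$$V^*(b_1)-\langle\bar\alpha_1,b_1\rangle=\sum_{j\ge0}\gamma^{jm}\,\mathrm E\langle\bar\alpha_{e_j}-\bar\alpha_{k_j},\beta_j\rangle .$$
The left side is the expected loss. Since $|\bar\alpha_e-\bar\alpha_k|\le H$, replacing $\beta_j$ by $b_{k_j}$ changes an inner product by at most $H\delta$. Now apply (3). □

In particular, for $0<\epsilon\le H$, take
$$m=1,\qquad M=\lceil8K|A||O|H^4\ln(|A|K)/\epsilon^2\rceil,\qquad \Lambda=\lceil H\ln(2H^2/\epsilon)\rceil. \tag{4}$$
The expected loss is at most $\epsilon+\delta H^2$, and the number of calls is $\tilde O(|A||O|K^2H^5/\epsilon^2)$.

## 4 Lower Bounds

### 4.1 The Sampling Error

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $S=[0,1]$, $|O|\ge4$, $N\ge1$, and $C\log H\le K\le2^{H/2}$. For every planner making at most $N$ calls, there is an instance with an optimal-path $0$-cover of size $K$ on which its expected loss is at least*
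$$c\,\min\left\{H,\ \frac{1}{\log K\,\log(NKH)}\sqrt{\frac{|A|K^2H^5}{N}}\right\}.$$
*If $K\ge CH$, the cover can be taken to be closed.*

**Corollary 1.** *Fix $|O|\ge4$, and let $K$ be in the range of Theorem 2 for either kind of cover. Let $\epsilon/H$ be at most a sufficiently small constant, and put $N_0=|A|K^2H^5/\epsilon^2$. The least number of calls that guarantees expected loss $\epsilon$ is $\Omega(N_0/\log^4N_0)$ and $O(N_0\log^2N_0)$.*

*Proof.* The upper bound follows from (4). For the lower bound, we may assume $N\le N_0$. Both logarithms in Theorem 2 are then $O(\log N_0)$. □

The idea behind Theorem 2 is as follows. The agent repeatedly receives one of about $K$ challenges and must give the right one of about $|A|K$ responses. After its first mistake, which is not announced, a small advantage $\eta\approx\epsilon/H$ in a final lottery fades over $H$ steps. One more correct response thus changes the lottery odds by about $\eta/H$. A simulator step runs the lottery with probability $1/H$, so it carries about $\eta^2/H^3\approx\epsilon^2/H^5$ units of information about that response.

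The difficulty is that a planner could follow an uncertain response with many responses that it already knows. This would magnify the effect of the uncertain one. To prevent it, we store the future challenges in the state, where the planner cannot choose them.

### 4.2 Construction

Let $n=2^d$ be the largest power of two not exceeding $K/18$. Name two of the actions $0$ and $1$. A *challenge* is an element of $\{0,1\}^d$, and a *response* is an element of $A\times\{0,1\}^d$. The *secret* $\theta$ maps challenges to responses. Put
$$W=|A|n,\qquad \ell=2d+1,\qquad h=\lceil H\rceil,\qquad r=\lceil\log h\rceil .$$
For $C$ large enough, the hypotheses give $n\ge\max\{32,8r\}$ and $\ell\le H$.

**The automaton.** A deterministic automaton reads one action and one bit in each step. It has three kinds of states.

- $\mathsf{Read}(u)$, for bit strings with $0\le|u|\le d$. If $|u|<d$, the automaton appends the bit to $u$. If $|u|=d$ and $\theta(u)=(a,w)$, it moves to $\mathsf{Check}(w)$ on action $a$, and to $\mathsf{Fail}(-d)$ on any other action.
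- $\mathsf{Check}(w)$, for $1\le|w|\le d$. If the action equals the first bit of $w$, that bit is deleted, and $\mathsf{Check}(\emptyset)$ means $\mathsf{Read}(\emptyset)$. Otherwise the automaton moves to $\mathsf{Fail}(1-|w|)$.
- $\mathsf{Fail}(j)$, for $-d\le j\le h$. The automaton moves to $\mathsf{Fail}(\min\{j+1,h\})$.

A *round* thus consists of $d$ challenge bits followed by $d+1$ response actions. It ends in $\mathsf{Read}(\emptyset)$ if the response is correct. Otherwise it ends in $\mathsf{Fail}(0)$, wherever the mistake occurred.

Define $\psi(v)=\min\{1,\max\{0,1-v/h\}\}$. The *level* $\phi(q)$ of an automaton state $q$ is $\psi(j)$ if $q=\mathsf{Fail}(j)$, and 1 otherwise.

**The POMDP.** Fix $\eta\in(0,1/4]$. There are two absorbing states, WIN and LOSE, and each emits its own name. The reward is 1 in WIN and 0 elsewhere.

Every other state has the form $(q,y_0y_1\cdots y_N)$, where the bits $y_i$ form a *tape*. Such a state emits $y_0$. Under action $a$, it moves to WIN or LOSE with respective probabilities
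$$\frac1H\Big(\frac12+\eta\phi(q)\Big),\qquad\frac1H\Big(\frac12-\eta\phi(q)\Big). \tag{5}$$
With the remaining probability $\gamma$, it *advances*: the automaton reads $(a,y_1)$, the bit $y_0$ is dropped, and a fresh fair bit is appended.

Let $q_t$ be the automaton state at time $t$ when a policy $\pi$ is run conditioned on always advancing. Entering WIN at time $t+1$ is worth $\gamma^{t+1}H$. Therefore
$$V_\pi=\sum_{t\ge0}\gamma^{2t+1}\Big(\frac12+\eta\,\mathrm E\,\phi(q_t)\Big). \tag{6}$$
The policy that always responds correctly keeps the level at 1, so it is optimal.

**The beliefs.** Let $b_{q,y}$ be the belief with automaton state $q$, with $y_0=y$, and with the other tape bits uniform. The initial belief is $b_{\mathsf{Read}(\emptyset),0}$. After action $a$ and an observed bit $o$, the belief $b_{q,y}$ becomes $b_{q',o}$, where $q'$ is the successor of $q$ on $(a,o)$.

Hence these beliefs, together with the two absorbing ones, form a closed set. Its size is
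$$2\big((2n-1)+(2n-2)+(d+h+1)\big)+2\le9n+2h.$$
If $K\ge CH$, this is at most $K$, and we take this set as $B$. Otherwise we omit the beliefs at $\mathsf{Fail}$ states. At most $8n$ beliefs remain, and they form an optimal-path $0$-cover. In both cases, we pad the list to length $K$ by repetition and order it independently of $\theta$.

**Hiding the states.** A *restricted planner* receives only a new serial number for each state returned by a call. It may submit any such number in later calls, as often as it likes. The next lemma reduces general planners to restricted ones.

**Lemma 1.** *Consider a family of instances on a common finite state space $S_0$, and fix $N$ and $\xi>0$. There is a random encoding of these instances on $[0,1]$ that preserves policy values and both covering conditions. For every $N$-call planner on the encoded instances, there is an $N$-call restricted planner on the original ones such that, on each instance, their outputs can be coupled to agree with probability at least $1-\xi$.*

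*Proof.* Choose a uniformly random injection $\sigma:S_0\times\{1,\dots,U\}\to\{1,\dots,Q\}$. The label $\sigma(s,u)$ behaves like $s$. The index $u$ is uniform under each listed belief and is redrawn at every transition. Labels outside the image are absorbing, with zero reward and a fixed observation. This encoding commutes with belief updates and preserves values and $L_1$ distances.

The restricted planner imitates the given planner. It assigns a uniformly random unused label to each new serial number. It treats any submitted label that it has not assigned as lying outside the image.

Expose $\sigma$ only as needed. The imitation is exact unless two draws of $u$ coincide or an unassigned submitted label lies in the image. These events have total probability at most
$$N^2/U+N|S_0|U/(Q-2N).$$
Choose $U$, and then $Q$, to make this at most $\xi$.

Finally, replace the labels by $Q$ equal intervals of $[0,1]$, and draw positions uniformly within intervals. The position is independent noise that the restricted planner can generate itself. □

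### 4.3 Proof of the Sampling Bound

Let $\theta$ be uniformly random, and consider a restricted planner. For every $k\le K$ and $i\le N$, draw in advance an infinite sequence of fair bits. Its first $N$ bits serve as $y_1\cdots y_N$ in the $i$th call to SAMPLE$(k)$. No chain of STEP calls is long enough to read an appended bit. We give all these tapes to the planner.

Calls descending from a sample at a $\mathsf{Fail}$ or absorbing belief have answers independent of $\theta$. Consider a tape belonging to any other belief. Number its rounds from 0, where round 0 may already be in progress. Round $j$ ends at the known time $t_j=t_0+j\ell$, with $1\le t_0\le\ell$.

The challenge $x_j$ of round $j$ is determined by the tape and the starting belief. We define it in this way even if an earlier round fails. If the belief starts at a $\mathsf{Check}$ state, round 0 has no challenge, and its outcome does not depend on $\theta$. Over all tapes, the challenges $x_j$ with $j\ge1$ are independent and uniform.

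Set
$$L=\lceil\log(KN^2)\rceil+32r,\qquad g=\lfloor n/(8r)\rfloor\ge n/(16r).$$
A *window* consists of rounds $j+1,\dots,j+L$ of one tape, where $0\le j<N$. There are at most $KN^2$ windows.

**Lemma 2.** *With probability at least $1-2^{-n}$, no set of at most $n/2$ challenges contains all the challenges of $g$ pairwise disjoint windows.*

*Proof.* For a fixed set and fixed disjoint windows, the probability is at most $2^{-Lg}$. The union bound gives $2^n(KN^2)^g2^{-Lg}\le2^{n-32rg}\le2^{-n}$. □

We now introduce a referee who gives away additional information. The *record* consists of the tapes, the planner's random bits, all answers to calls, and the referee's announcements. Let $\mu$ be the posterior law of $\theta$ given the record, and put
$$\rho=\mathrm e^2/W<1/8.$$

The referee maintains a set $D$ of challenges whose responses have been disclosed. Initially $D$ is empty. The *frontier* of a tape is its first round with a challenge outside $D$. Before the first call and after every call, the referee applies the following rules, in a fixed order, until neither applies.

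1. Suppose that a nonempty set $I$ of challenges outside $D$ and an assignment $w_I$ satisfy $\mu(\theta|_I=w_I)>\rho^{|I|}$. Announce whether $\theta|_I=w_I$. If so, add $I$ to $D$.
2. Suppose that a tape has frontier $j<N$, and that $x_j,\dots,x_{j+L}$ include at most $r$ distinct challenges outside $D$. Announce their responses and add them to $D$.

Each application enlarges $D$ or shrinks the support of $\mu$, so the total number of applications is bounded. Once the referee stops, the next call reveals little.

**Lemma 3.** *Given any record for which neither rule applies, the mutual information between $\theta$ and the answer to the next call is at most*
$$\iota=16\rho\,\eta^2L^2\ell^2/H^3\quad\text{nats}.$$

*Proof.* Rewards, likelihoods, and tape bits are determined by the record. So the only possibly informative answer is whether a STEP call wins, loses, or advances.

Suppose that the submitted state lies $t<N$ steps after its sample. Extend the actions that led to it by zeros, so that they specify a response in every round. Let $J$ be the first round with a wrong response, or $\infty$ if there is none. The submitted state has level
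$$\phi=\psi(t-t_J),$$
which is read as 1 when $J=\infty$.

Let $j$ be the frontier of the tape. The record determines the outcomes of all earlier rounds. If one of them fails, or if there is no frontier below $N$, then $\phi$ is known and the information is zero.

Otherwise $J\ge j$. Put $\phi_0=\psi(t-t_j)$ and consider three cases.

- If $J=j$, then $\phi=\phi_0$.
- If $j<J\le j+L$, then $|\phi-\phi_0|\le L\ell/h$. This case requires a correct response to $x_j$. Since Rule 1 does not apply, it has probability at most $\rho$.
- If $J>j+L$, then $|\phi-\phi_0|\le1$. Since Rule 2 does not apply, this case requires correct responses to at least $r+1$ distinct challenges outside $D$. Its probability is at most $\rho^{r+1}\le\rho/h^2$.

Thus $\mathrm E_\mu(\phi-\phi_0)^2\le2\rho L^2\ell^2/H^2$.

Let $\nu_\phi$ be the three-outcome law given by (5). Since $\eta\le1/4$,
$$\mathrm{KL}(\nu_\phi\|\nu_{\phi_0})\le\chi^2(\nu_\phi\|\nu_{\phi_0})\le8\eta^2(\phi-\phi_0)^2/H.$$
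The mutual information is at most $\mathrm E_\mu\mathrm{KL}(\nu_\phi\|\nu_{\phi_0})$, which proves the claim. □

It remains to show that the referee does not give away too much.

**Lemma 4.** *If $N\iota\le n/32$, then at termination $\mathrm E|D|/n\le1/2+2^{-n}$.*

*Proof.* Let $X$ count the challenges added by Rule 1. Define
$$\Phi=(n-|D|)\ln W-\mathrm{Ent}(\mu),$$
where $\mathrm{Ent}$ is Shannon entropy in nats. Initially $\Phi=0$. Always $\Phi\ge0$, because the responses on $D$ are known. We bound the conditional expected change of $\Phi+X$ at each step.

A call increases it by at most $\iota$ in expectation, by Lemma 3.

Rule 2 does not increase it in expectation, because disclosing $u$ responses lowers the expected entropy by at most $u\ln W$.

For Rule 1, let $p>\rho^{|I|}$ be the probability of a positive answer. The expected entropy decrease is the binary entropy of $p$, which is at most
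$$p\ln(\mathrm e/p)\le p\big(1+|I|\ln W-2|I|\big).$$
The first term of $\Phi$ falls by $p|I|\ln W$ in expectation, and $X$ grows by $p|I|$. The total expected change is at most $p(1-|I|)\le0$.

Summing over the bounded number of steps gives $\mathrm EX\le N\iota\le n/32$. Hence $X\le n/4$ with probability at least $7/8$.

Next, suppose that $X\le n/4$ and that the conclusion of Lemma 2 holds. An application of Rule 2 at frontier $j$ puts all the challenges of the window $j+1,\dots,j+L$ in $D$. It also moves that tape's frontier past the window. Different applications therefore give disjoint windows.

If Rule 2 were applied $g$ times, then just after the $g$th application we would have
$$|D|\le n/4+rg\le3n/8,$$
while $D$ would contain the challenges of $g$ disjoint windows. This contradicts Lemma 2. So there are fewer than $g$ applications, and $|D|\le3n/8$ at termination. The excluded events have probability at most $1/8+2^{-n}$. □

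*Proof (Theorem 2).* Choose
$$\eta=\min\left\{\frac14,\ \frac1{L\ell}\sqrt{\frac{nH^3}{512\,\rho N}}\right\},$$
so that $N\iota\le n/32$.

Run the output policy from the initial belief, conditioned on always advancing. Its observations are fresh fair bits. Given the final record, its first challenge is therefore uniform, and this challenge and the policy's response are jointly independent of $\theta$. If the challenge is outside $D$, the response is correct with probability at most $\rho$, because Rule 1 does not apply. By Lemma 4, the first round succeeds with probability at most
$$1/2+2^{-n}+\rho\le3/4.$$

If the first round fails, the level is zero from time $\ell+h$ on. Since $2\ell+2h+1\le6H$, equation (6) bounds the expected loss below by
$$\frac\eta4\cdot\frac{\gamma^{2\ell+2h+1}}{1-\gamma^2}\ge2^{-15}\eta H.$$

This holds for every restricted planner. Apply Lemma 1 with $\xi=2^{-16}\eta$. Since losses are at most $H$, every general planner has expected loss at least $2^{-16}\eta H$, averaged over the secret and the encoding. Some fixed instance has at least this expected loss. Finally, substitute $n>K/36$, $\rho=\mathrm e^2/(|A|n)$, $\ell=O(\log K)$, and $L=O(\log(NKH))$. □

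### 4.4 The Coverage Error

In Theorem 1, plans of depth $m$ reduce the coverage term to about $\delta H^2/m$, at a cost exponential in $m$. The next theorem shows that this cost is necessary, even with two sampled beliefs.

**Theorem 3.** *Let $S=[0,1]$, $|O|\ge3$, $K\ge2$, $0<\delta\le1$, and $2\le N\le2^{H-2}$. For every planner making at most $N$ calls, there is an instance with a $\delta$-cover of size $K$ on which its expected loss is at least*
$$c\,\min\{H,\ \delta H^2/\log N\}.$$
*For fixed $|A|$ and $|O|$, this order is attained on all instances with an optimal-path $\delta$-cover, provided that $N\ge C(KH/\delta)^6$. The constants in this second statement may depend on $|A|$ and $|O|$.*

*Proof.* Put $m=\lceil\log N\rceil+1\le H$ and $\lambda=\delta/(4m)$. Choose $\theta:\{0,1\}^m\to\{0,1\}$ uniformly at random. The states are the bit strings of length at most $m$ and an absorbing state LOSE. We represent them by fixed intervals of $[0,1]$. The reward is 0 in LOSE and 1 elsewhere. The transitions are as follows.

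- The empty string stays empty with probability $1-\lambda$. Otherwise it becomes a fair bit.
- A nonempty string of length less than $m$ gains a fair bit.
- A string $x$ of length $m$ becomes empty under action $\theta(x)$. It moves to LOSE under any other action.

The empty string emits a fair bit, a nonempty string emits its last bit, and LOSE emits its name. Let $B$ consist of the beliefs concentrated on the empty string and on LOSE, with the former as $b_1$.

First, we check the covering condition. Fix a history with $t$ observed bits. Let $\omega_i$ be $2^i$ times the probability, under the given actions, of seeing the first $i$ bits and being at the empty string at time $i$. Then $\omega_i\ge(1-\lambda)\omega_{i-1}$.

For $1\le j\le\min\{m,t\}$, the only possible string of length $j$ at time $t$ consists of the last $j$ observations. Its weight on the same scale is
$$\lambda\omega_{t-j}\le\lambda(1-\lambda)^{-m}\omega_t\le2\lambda\omega_t.$$
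Nonempty strings thus have posterior mass at most $2m\lambda$. The belief is within $L_1$ distance $4m\lambda=\delta$ of $b_1$. Every other history ends in the belief at LOSE.

Next, we bound the loss. The policy that applies $\theta$ to the last $m$ observations earns $H$. A call depends on at most one value of $\theta$, which we disclose. After $N$ calls, at least half of the values remain independent fair bits.

During execution, the state first reaches length $m$ at time $G+m-1$, where $G\ge1$ is geometric with parameter $\lambda$. The string is then uniform and independent of $G$. The states and observations up to that time do not depend on $\theta$. Given $G$, the policy therefore enters LOSE at time $G+m$ with probability at least $1/4$. Its expected loss, averaged over $\theta$, is at least
$$\frac H4\gamma^m\,\mathrm E\gamma^G=\frac H4\gamma^m\frac{\lambda\gamma}{1-\gamma+\lambda\gamma}\ge\frac H{64}\min\{1,\lambda H\}.$$
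This proves the lower bound.

For the upper bound, apply Theorem 1 with
$$m=\Big\lfloor\frac{\log N}{2\log(|A||O|)}\Big\rfloor,\qquad M=\Big\lceil\frac{2K\sqrt N\ln(|A|K)}{\delta^2}\Big\rceil,\qquad\Lambda=\lceil H\ln(\mathrm e/\delta)\rceil.$$
The assumptions on $N$ ensure that $1\le m\le H$ and $KM(\Lambda+1)\le N$. Since $(|A||O|)^m\le\sqrt N$ and $1-\gamma^m\ge m/(2H)$, the expected loss is at most $6\delta H^2/m$. It is also at most $H$. □

### 4.5 Discussion

Theorem 2 covers adaptive sample sizes, reuse of particles, and grouping of similar states. In its parameter range, and for fixed $|O|$, all such devices together can improve the worst-case cost bound of MCVI by at most $H^2$, up to logarithmic factors. They may gain more on models with geometric structure, which Lemma 1 deliberately removes.

Some lower limit on $K$ is needed in Theorem 2. An optimal-path $0$-cover yields an optimal deterministic policy graph with $K$ nodes. When $K$, $|A|$, and $|O|$ are constant, one can evaluate all such graphs with $\tilde O(H^3/\epsilon^2)$ calls.

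The guarantee of Theorem 1 differs in form from that of [5]. It bounds the expected loss at the initial belief, and its output is a randomized graph. The lower bounds hold for this weaker requirement and allow arbitrary output policies.

## 5 Conclusion

MCVI showed that a simulator and a belief cover suffice for planning in continuous state spaces. We have determined how far its two main error terms can be improved, for fixed observation sets and within the stated parameter ranges. The simulation cost is $\tilde\Theta(|A|K^2H^5/\epsilon^2)$. For a fixed action set, the coverage term can be divided by the logarithm of the budget and by no more.

Three questions remain open here. We have not determined the dependence on $|O|$. Our lower bound for closed sets requires $K\ge CH$, and smaller closed sets may be easier. Finally, we do not know whether a deterministic graph with $K$ nodes can always be found within the same simulation budget.

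## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, and R.E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 32(1), 2002.
2. M.G. Azar, R. Munos, and H.J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3), 2013.
3. J.A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. In *NIPS*, 2003.
4. H. Bai, D. Hsu, and W.S. Lee. Integrated perception and planning in the continuous space: A POMDP approach. In *Robotics: Science and Systems*, 2013.
5. H. Bai, D. Hsu, W.S. Lee, and V.A. Ngo. Monte Carlo value iteration for continuous-state POMDPs. In *Int. Workshop on the Algorithmic Foundations of Robotics*, 2010.
6. E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.
7. M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.
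8. D. Hsu, W.S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.
9. S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.
10. E. Kim and H. Kurniawati. Partially observable reference policy programming: Solving POMDPs sans numerical optimisation. arXiv:2507.12186, 2025.
11. A. Krishnamurthy, Gene Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. In *COLT*, 2025.
12. Gene Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
13. Gen Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
14. Z.W. Lim, D. Hsu, and W.S. Lee. Monte Carlo value iteration with macro-actions. In *NIPS*, 2011.
15. A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.
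16. J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.
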